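\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}

\title{The Bit-Flip Threshold of Graph Neural Networks:\\ An Optimal Data-Free Attack and a Matching Defense}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bit-flip attacks (BFAs) corrupt the stored weights of a Graph Neural Network (GNN) in order to degrade it on a whole dataset. We determine the fraction of flipped bits that the best quantized GNN can withstand while expressing arbitrary class labels on $N$ graphs. It is $N^{-1/4}$, up to factors polynomial in the graph order, number of node labels, depth, bit width, saturation range and logarithm of the width. Above this threshold, one efficient attack that never sees a graph or a label reduces the accuracy on almost every labeling to chance, however the weights were chosen. Below it, every labeling of graphs that the Weisfeiler-Leman test distinguishes has weights for which no attack changes a single prediction. The exponent is the same for quantized ReLU, Sigmoid and SiLU activations. The attack plants a small Weisfeiler-Leman simulation inside the victim and uses it to inject noise. We prove that the expected output of the noisy GNN can be estimated from a sample of its weights whose size is nearly independent of the width.
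\end{abstract}

\section{INTRODUCTION}
A GNN that classifies molecules or other small graphs has two tasks. It must tell the graphs apart, and it must assign the right class to each of them. The first ability is bounded by the Weisfeiler-Leman test (1-WL), and suitable GNNs attain this bound \citep{xu,morris}. The second is limited by the information that the weights can hold. Both are exposed to BFAs, which alter the binary representation of the weights of a deployed model \citep{rakin,kummer24}.

\citet{kummer25} began the theoretical study of how robustness to BFAs relates to expressivity. They bound the number of flips that suffice to merge two nodes or two graphs by zeroing all weights that see a difference. For dense features, this amounts to erasing a layer. They leave the influence of class labels and training to future work. The basic question therefore remains: \emph{how many flips can an expressive GNN survive if its weights are chosen as well as possible?}

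Two features of BFAs make this question difficult. The attacker may hit any weight, including those of a mechanism meant to correct errors, and may destroy whole neurons. On the other hand, the attacker must commit to one set of flips for all inputs. Showing that each input has its own successful attack says almost nothing about accuracy.

\paragraph{Related Work}
The attacks of \citet{rakin} and \citet{kummer24} use gradients computed on data and are evaluated empirically. Recent work analyzes the output error under random flips \citep{bacellar} and verifies given networks against flips \citep{duong}. Fault tolerance has been studied for associative memories with deleted connections \citep{biswas}, through Lipschitz bounds \citep{elmhamdi}, through coded neurons \citep{raviv}, and as a learning problem \citep{wu}. Error-correcting codes can protect stored weights if a trusted decoder is available \citep{huang}. Without faults, the number of labels that a network can memorize is nearly linear in its number of weights \citep{vershynin20}. Stability under noise or under norm-bounded weight perturbations yields generalization bounds \citep{arora,tsai}, which depend on norms or sensitivities of the particular network. We are not aware of a published BFA that provably degrades accuracy for all choices of weights at an optimal rate. We credit the tools that we borrow where they are used.

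\paragraph{Contribution}
Our main result is a data-free attack that removes the ability to express labels on $N$ graphs by flipping about an $N^{-1/4}$ fraction of the bits (Theorem~\ref{thm:attack}). It needs no margin or Lipschitz assumption, and its cost is polynomial in the depth. A construction shows that the exponent is optimal (Theorem~\ref{thm:defense}). Together they give an all-or-nothing transition: against the best weights, ruining the whole dataset is essentially as cheap as changing one prediction (Corollary~\ref{cor:threshold}). Merely distinguishing the graphs survives far larger attacks (Corollary~\ref{cor:separate}).

\subsection{Preliminaries}
All graphs have between $1$ and $n$ nodes, and node labels in $[g]=\{1,\dots,g\}$. We write $N(v)$ for the neighborhood of a node $v$, $\mb A$ for the adjacency matrix and $\mb J$ for the all-ones matrix. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements.

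\paragraph{The Weisfeiler-Leman Algorithm}
1-WL starts from the node labels. In each round it replaces the color of a node by the pair of its color and the multiset of its neighbors' colors. It distinguishes two graphs if their multisets of colors differ in some round. If this happens, it happens within $2n$ rounds.

\paragraph{Quantized Graph Neural Networks}
We use the layers of \citet{morris} with the optional global readout of \citet{barcelo}. A GNN of width $m$ and depth $L$ computes
\begin{equation}\label{eq:gnn}
\mb H^{(l)}=\sigma_l\Big(\mb H^{(l-1)}\mb W_0^{(l)\top}+\mb A\mb H^{(l-1)}\mb W_1^{(l)\top}+\mb J\mb H^{(l-1)}\mb W_2^{(l)\top}\Big),\qquad l\in[L].
\end{equation}
The columns of $\mb H^{(l)}$ are called \emph{channels}. The weight matrices are $m\times m$, with $b$-bit two's complement integer entries, $b\ge2$. We put $B=2^{b-1}-1$ and write $\theta$ for the collection of all weights. An architecture may omit $\mb W_1^{(l)}$ or $\mb W_2^{(l)}$ in any layer, which allows MLPs between aggregations. It is \emph{full} if it omits none.

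Features are integers in $[-a,a]$. The input is a one-hot encoding that fills the width: each label owns $\lfloor m/g\rfloor$ channels, and a node has value $a$ in the channels of its label and $0$ elsewhere. The prediction $f_\theta(G)$ is $+1$ if the average entry of $\mb H^{(L)}$ exceeds $a/2$, and $-1$ otherwise. These conventions favor the defender, since a narrow input layer or a single output neuron could simply be erased.

Each activation $\sigma_l\colon\R\to\Z\cap[-a,a]$ has total variation at most $3a$ and saturates: for a parameter $\kappa\ge1$,
\[
\sigma_l(z)=0\ \text{ for } z\le-z_0,\qquad \sigma_l(z)=a\ \text{ for } z\ge z_0,\qquad z_0=\kappa\,a\,2^{b-1}\sqrt m .
\]
To interpret this, rescale features to $[-1,1]$ and weights to the usual range $[-1/\sqrt m,1/\sqrt m]$. The condition then says that the activation saturates outside $[-\kappa,\kappa]$. After quantization and clipping, ReLU has $\kappa=1$, while Sigmoid and SiLU have $\kappa=O(\log 2a)$. We collect the secondary parameters in
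\[
\Lambda=n+g+L+b+\kappa+\log_2 m .
\]

\begin{definition}[$\eps$-attack]
An \emph{$\eps$-attack} replaces $\theta$ by any $\theta'$ that differs from it in at most an $\eps$ fraction of all stored weight bits. The flips may be distributed arbitrarily over layers and neurons.
\end{definition}

\section{BIT FLIPS AND EXPRESSIVITY}
Fix an architecture and a dataset $D=(G_1,\dots,G_N)$ with $N\ge2$. We measure expressivity by the labelings $\mb y\in\{\pm1\}^N$ that some choice of weights can fit, and ask how much of it remains after an attack. All proofs are in Appendix~\ref{apx}.

\subsection{Degrading Expressivity}

\begin{theorem}[Data-free attack]\label{thm:attack}
For every architecture and all $\eps,\gamma\in(0,1)$, there is a randomized $\eps$-attack $\theta\mapsto\theta'$ that uses no graphs or class labels and has the following property. Let $\pi_\theta(G)=\E f_{\theta'}(G)$. On every dataset of size $N\ge(\Lambda/\gamma)^C\eps^{-4}$, uniformly random labels satisfy
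\begin{equation}\label{eq:rad}
\E_{\mb y}\max_\theta\frac1N\sum_{i=1}^N y_i\,\pi_\theta(G_i)\le\gamma .
\end{equation}
For all but an $e^{-\gamma^2N/2}$ fraction of the labelings, every $\theta$ has expected accuracy at most $\frac12+\gamma$ after the attack.
\end{theorem}

The weights may be chosen with knowledge of the dataset, the labels and the attack algorithm. Since the bound holds in expectation, one fixed set of flips attains it on the whole dataset.

The attack takes over a small fraction of the channels and makes them compute a hash of the 1-WL color of each node. It connects these channels to all remaining neurons so that the network behaves as if Gaussian noise had been added to its features, independently for each channel and each color. Computing the new weights requires only random numbers and matrix products.

The noise on a single feature is much larger than the feature, and each channel leaks very little. The difficulty is to turn this into a bound on the number of \emph{weights} that matter. Approximating one layer at a time is of no use, because the approximation errors can grow exponentially with the depth. The next lemma replaces noise by sampling while preserving the mean exactly and not increasing the second moment, so it can be iterated without loss.

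\begin{lemma}[Sampling replaces noise]\label{lem:sample}
Let $p\in(0,1)$, and let $\mb x_1,\dots,\mb x_m\in\R^c$ satisfy $\|\mb x_j\|^2\le p\tau^2/2$. Let $\xi_1,\dots,\xi_m$ be independent $\mathcal N(0,\tau^2\mb I)$ vectors, and let $F$ be bounded and measurable. For $S,J\subseteq[m]$ put
\[
f(S)=\E F\big((\mb 1[j\in S]\,\mb x_j+\xi_j)_{j\in[m]}\big),\qquad
\widehat F(J)=\sum_{S\subseteq J}p^{-|S|}(1-1/p)^{|J\setminus S|}f(S).
\]
If $J$ contains each index independently with probability $p$, then $\E\widehat F(J)=\E F(\mb x+\xi)$ and $\E\widehat F(J)^2\le\E F(\mb x+\xi)^2$.
\end{lemma}

This is an explicit second-moment form of the comparison between noisy channels and erasure channels \citep{evans,polyanskiy}. The explicit form is what we need. If $F$ reads its input through a few rows of a weight matrix, then $\widehat F$ depends on the unsampled columns only through the Gram matrix of these rows. Working backwards through the GNN, we keep about $\eps^{-2}$ rows and columns of each layer. This leaves about $\eps^{-4}$ numbers per layer.

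The attacker can inject only integer noise. The following bound shows that the rounding is harmless, even for two-bit weights and discontinuous activations.

\begin{lemma}[Noise hides rounding]\label{lem:round}
Let $\mb x,\mb x'$ be jointly distributed random vectors of norm at most $\tau$, and let $\xi\sim\mathcal N(0,\tau^2\mb I)$ be independent of them. The Kullback-Leibler divergence between the laws of $\mb x+\xi$ and $\mb x'+\xi$ is at most $C(\E\|\mb x-\mb x'\|/\tau)^2$.
\end{lemma}

\subsection{Preserving Expressivity}

\begin{theorem}[Matching defense]\label{thm:defense}
Let $D$ consist of $N$ graphs that 1-WL distinguishes pairwise. Consider any full architecture with $L\ge(n+g+\log_2N)^C$ and $m\ge\Lambda^C\sqrt N$, and let $\eps\le\Lambda^{-C}N^{-1/4}$. For every $\mb y\in\{\pm1\}^N$ there are weights $\theta$ in $\{0,\pm B\}$ such that $f_{\theta'}(G_i)=y_i$ for all $i$ and all $\eps$-attacks $\theta'$.
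\end{theorem}

The network computes a short fingerprint of the graph and looks it up in tables of side about $\sqrt N$. The first part is small enough to be protected by replication. A \emph{control circuit} is a layered circuit that holds some bits at each node, including a constant $1$. Each gate tests the sign of an integer combination of the node's bits, their neighborhood sums and their global sums, and this combination is never zero. The next lemma follows the hashing approach of \citet{aamand}.

\begin{lemma}[Fingerprints]\label{lem:finger}
For $D$ as in Theorem~\ref{thm:defense}, some control circuit gives all nodes of $G_i$ a common bit string, different for different $i$. Its width, depth and coefficients are bounded by $(n+g+\log_2N)^{O(1)}$.
\end{lemma}

The tables are too large to replicate. We read them with a \emph{data circuit}, a layered circuit with gates $\mb 1[(\mb M\mb z)_i+\beta_i>0]$. Here $\mb z$ is the previous layer, $\mb M$ is a real matrix, and $\beta_i$ is a linear combination of error-free control bits. The circuit is \emph{$\Omega$-bounded} if all norms $\|\mb M\|$ and the absolute values of all coefficients of control bits are at most $\Omega$. In a faulty run, gates take arbitrary values in $[-1,1]$. A gate is \emph{$\vartheta$-unsound} if its actual input satisfies $|(\mb M\mb z)_i+\beta_i|\ge1/4$ and its value differs from $\mb 1[(\mb M\mb z)_i+\beta_i>0]$ by more than $\vartheta$.

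\begin{lemma}[Table lookup with faults]\label{lem:table}
Let $K=2^\nu$ with $\nu\ge4$, let $\mb T\in\{0,1\}^{K\times K}$ and let $\vartheta\le\nu^{-C}$. There is a $\nu^{O(1)}$-bounded data circuit of width $K\nu^{O(1)}$ and depth $O(\nu)$, with $K$ outputs, that has the following property. If the control bits hold an address $(\alpha,\alpha')$ and each layer has at most $f$ $\vartheta$-unsound gates, then all but $(f+\vartheta K)\nu^{O(1)}$ outputs are within $\vartheta$ of $\mb T_{\alpha\alpha'}$.
\end{lemma}

The proof uses the error-reduction codes of \citet{spielman}, nested in a manner similar to \citet{kumar}. Most gates of this circuit have few inputs, so a few flips would destroy them. We therefore route each layer through a dense random encoding, using dithered one-bit measurements \citep[cf.][]{dirksen}.

\begin{lemma}[Dense routing]\label{lem:route}
Let $\mb M\in\R^{w\times w}$, $\Omega\ge\max(1,\|\mb M\|)$ and $\zeta\in(0,\frac12)$. Put $\lambda=10\sqrt{\ln(w\Omega/\zeta)}$, $T=\lambda\sqrt w$, $\Gamma=\lambda\Omega$ and $\eta=(\zeta/(C\lambda^2\Omega))^2$. For every $m'\ge Cw\lambda^2/\eta^2$ there are $\mb s_r,\mb s'_r\in\{\pm1\}^w$ and $\tau_r\in[-T,T]$, $r\in[m']$, with the following property. Let $\mb z\in[-1,1]^w$ and $\mb o\in[-1,1]^{m'}$. Suppose that $o_r=\mb 1[\langle\mb s_r,\mb z\rangle+\tau_r>0]$ for all but $\eta m'$ of the indices with $|\langle\mb s_r,\mb z\rangle+\tau_r|>\eta T$. Then
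\[
\Big\|\frac{2\Gamma T}{m'}\sum_r o_r\mb s'_r-\mb M\mb z\Big\|\le\zeta\sqrt w .
\]
\end{lemma}

With $w\approx\sqrt N$ gates spread over $m$ channels, disturbing a typical neuron now takes about $m/\sqrt w$ flips. The lookup fails only if a sizable share of the $m$ neurons is disturbed, which takes about $m^2N^{-1/4}$ flips.

\subsection{Special Cases}
\paragraph{Large Datasets of Small Graphs}
The number of graphs that 1-WL distinguishes grows exponentially with $n$. Thus $\Lambda=N^{o(1)}$ is a natural regime, and in it the two theorems meet.

\begin{corollary}[All-or-nothing threshold]\label{cor:threshold}
Consider datasets and architectures as in Theorem~\ref{thm:defense}, with $N\to\infty$ and $\Lambda=N^{o(1)}$. Fix $\delta\in(0,\frac14)$. With probability $1-o(1)$ over uniformly random labels,
\[
\max_\theta\ \min_{\eps\text{-attacks }\theta'}\ \frac{|\{i: f_{\theta'}(G_i)=y_i\}|}{N}=
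\begin{cases}1&\text{if }\eps=N^{-1/4-\delta},\\ \frac12+o(1)\ \text{or less}&\text{if }\eps=N^{-1/4+\delta}.\end{cases}
\]
\end{corollary}

With $P$ weights, the critical number of flips is therefore $PN^{-1/4\pm o(1)}$. At the smallest admissible width, $P=N^{1+o(1)}$, and it is $P^{3/4\pm o(1)}$.

\paragraph{Structured Labels}
Real labels are partly predictable, and a simple rule can be protected by replication. For such labels, the attack removes whatever the network has learned about its training set that does not generalize.

\begin{corollary}[Memorization is erased]\label{cor:general}
Draw $N\ge(\Lambda/\gamma)^C\eps^{-4}$ graphs with class labels independently from any distribution. With probability at least $1-e^{-2\gamma^2N}$, the following holds for every $\theta$. After the attack of Theorem~\ref{thm:attack}, the expected accuracy on the sample exceeds the expected accuracy on the distribution by at most $2\gamma$.
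\end{corollary}

\paragraph{Distinguishing Graphs}
\citet{kummer25} measure expressivity by whether pooled embeddings remain distinct. This property can be made much more robust.

\begin{corollary}[Robust 1-WL expressivity]\label{cor:separate}
Let $D$ and $L$ be as in Theorem~\ref{thm:defense}, and consider a full architecture with $m\ge\Lambda^C$. There are weights for which the $N$ vectors $\sum_{v\in V(G_i)}\mb H^{(L)}_v$ remain distinct under every $\Lambda^{-C}$-attack.
\end{corollary}

In the regime of Corollary~\ref{cor:threshold}, distinguishing the graphs thus survives a fraction $N^{-o(1)}$ of flips, whereas classifying them survives only $N^{-1/4+o(1)}$.

\section{CONCLUSION}
We determined the exponent of the trade-off between expressivity and robustness to bit flips for quantized GNNs. A single data-free attack is optimal against all weights, and the exponent does not depend on the activation function. The results are asymptotic. The factors $\Lambda^C$ are large, we have not optimized them, and we report no experiments. The attack assumes access to the weights, dense layers with a separate self-weight matrix, and saturating activations. It remains open how the threshold behaves for graphs whose order is polynomial in $N$, and for layers that tie the self and neighbor weights.

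\appendix
\section{PROOFS}\label{apx}

\paragraph{Proof of Lemma~\ref{lem:sample}}
Let $L_j$ be the density of $\mathcal N(0,\tau^2\mb I)$ with respect to $\mathcal N(\mb x_j,\tau^2\mb I)$, evaluated at $\mb x_j+\xi_j$. The $L_j$ are independent, with mean $1$ and variance $e^{\|\mb x_j\|^2/\tau^2}-1\le p$. Writing $F$ for $F(\mb x+\xi)$, we have $f(S)=\E[F\prod_{j\notin S}L_j]$. With $v_j=\mb 1[j\in J]/p$, it follows that
\[
\widehat F(J)=\E_\xi\Big[F\prod_j\big(v_j+(1-v_j)L_j\big)\Big]=\sum_{U\subseteq[m]}c_U\prod_{j\in U}(1-v_j),
\qquad c_U=\E\Big[F\prod_{j\in U}(L_j-1)\Big].
\]
The variables $1-v_j$ are independent, with mean $0$ and variance at most $1/p$. Hence $\E\widehat F=c_\emptyset=\E F$ and $\E\widehat F^2\le\sum_Up^{-|U|}c_U^2$. The products $\prod_{j\in U}(L_j-1)$ are orthogonal and have second moments at most $p^{|U|}$. By Bessel's inequality, the last sum is at most $\E F^2$. \qed

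\paragraph{Proof of Lemma~\ref{lem:round}}
Scale to $\tau=1$, and take densities and $L^r$ norms with respect to the standard Gaussian measure. The two laws have densities $P=\E\ell_{\mb x}$ and $P'=\E\ell_{\mb x'}$, where $\ell_{\mb x}(\mb u)=\exp(\langle\mb x,\mb u\rangle-\|\mb x\|^2/2)$. Along the segment $\mb x_t$ from $\mb x'$ to $\mb x$, the derivative of $\ell_{\mb x_t}(\mb u)$ is $\langle\mb x-\mb x',\mb u-\mb x_t\rangle\ell_{\mb x_t}(\mb u)$. Its two factors have $L^8$ norms $O(\|\mb x-\mb x'\|)$ and $O(1)$. H\"older's and Minkowski's inequalities give $\|P-P'\|_4=O(\E\|\mb x-\mb x'\|)$. By Jensen's inequality, $P'(\mb u)\ge\exp(\langle\E\mb x',\mb u\rangle-1/2)$, so $\|1/P'\|_2=O(1)$. The Kullback-Leibler divergence is at most the $\chi^2$ divergence, which is $\|(P-P')^2/P'\|_1\le\|P-P'\|_4^2\,\|1/P'\|_2$. \qed

\paragraph{Proof of Theorem~\ref{thm:attack}}
Along with the attack, we construct a random seed $\omega$ whose law does not depend on $\theta$ or the data, a sketch $\mathrm{sk}_\omega(\theta)$ of $\ell(\omega)$ bits, and a real estimator $\Phi=\Phi_\omega(\mathrm{sk}_\omega(\theta),G)$. For all $\theta$ and $G$ they will satisfy
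\begin{equation}\label{eq:sketch}
|\pi_\theta(G)-\E_\omega\Phi|\le\gamma/2,\qquad \E_\omega\Phi^2\le1,\qquad \bar\ell:=\E\,\ell(\omega)\le(\Lambda/\gamma)^{O(1)}\eps^{-4}.
\end{equation}
Let $C_0$ be a large absolute constant, and put
\[
k_0=\max\{g,\lceil C_0n^2L/\gamma\rceil\},\qquad k=nk_0,\qquad\lambda=\ln(6Lmk^2),\qquad q=C_0k^2n\lambda/\eps^2 .
\]
If $m<C_0k^2\kappa^2q$, the attack does nothing, the sketch is $\theta$, and $\Phi=f_\theta(G)$ satisfies \eqref{eq:sketch}. Otherwise put
\[
p=q/m,\qquad\tau=a\sqrt{2n/p},\qquad Y=\lceil m/\sqrt q\rceil,\qquad R=\lfloor\eps m/(2k)\rfloor .
\]
The lower bound on $m$ gives
\begin{equation}\label{eq:R}
R\ \ge\ \tfrac14\sqrt{C_0}\;m\sqrt{n\lambda/q}\ \ge\ \tfrac14C_0\,k\kappa\sqrt m .
\end{equation}

\emph{Step 1: hashing colors.}
Choose independent uniformly random functions $\psi_{l,0},\psi_{l,1}\colon[k]\to[k_0]$. Let $t_0(v)$ be the label of $v$, and let
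\[
t_l(v)=\psi_{l,0}(t_{l-1}(v))+\sum_{u\in N(v)}\psi_{l,1}(t_{l-1}(u))\in[k].
\]
The sum is dropped if layer $l$ has no matrix $\mb W_1^{(l)}$. Call $\psi$ \emph{good for $G$} if, for every $l\in[L]$, nodes with equal $t_l$ have equal $t_{l-1}$ and, when the sum is present, equal multisets of $t_{l-1}$ on their neighborhoods. If two nodes differ in these data, the difference of their values $t_l$ is a nonzero linear form in fresh uniform variables. It vanishes with probability at most $1/k_0$. Hence $\psi$ is good except with probability $Ln^2/k_0\le\gamma/C_0$.

\emph{Step 2: the attack.}
In each $\mb H^{(l)}$ with $l\ge1$, designate $k$ fixed groups of $R$ channels as \emph{captured}. For $l<L$, group $t$ will output $a\,\mb 1[t_l(v)\ge t]$. In $\mb H^{(0)}$, designate $R$ channels of each label as captured. Let $O_l$ be the set of the remaining, \emph{ordinary} channels. We overwrite only captured rows and captured columns. These make up at most a fraction $2kR/m\le\eps$ of each matrix.

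Let $e\colon[k]\to\Z$ satisfy $|e|\le BR/2$. The captured columns of any row in layer $l$ can be set so that their inner product with the features of each node $v$ is $a\,e(t_{l-1}(v))$. For $l>1$, choose weights on group $t$ that sum to $e(t)-e(t-1)$, where $e(0)=0$. For $l=1$, choose weights on the channels of label $t$ that sum to $e(t)$. We call this \emph{installing} $e$.

Let $Q=\lceil\kappa2^{b-1}\sqrt m\rceil$. Set all captured rows to zero. For $l<L$, in each row of group $t$, install $Q(2\psi_{l,0}-2t+1)$ in $\mb W_0^{(l)}$ and $2Q\psi_{l,1}$ in $\mb W_1^{(l)}$, if present. These functions are bounded by $2kQ\le BR/2$, by \eqref{eq:R}. The pre-activation is $aQ(2(t_l(v)-t)+1)$, so by saturation and induction the group outputs what was promised. In layer $L$, choose $U$ uniformly from $\{0,\dots,kR\}$. Install the constants $\pm Q$ in $\mb W_0^{(L)}$ so that $U$ captured channels output $a$ and the others output $0$.

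Draw independent $\xi_{l,j}(t)\sim\mathcal N(0,\tau^2)$ for $0\le l\le L$, $j\in O_l$ and $t\in[k]$. Draw independent uniform $d_{l,r}\in[Y]$. In each ordinary row $r$ of each matrix $\mb W_i^{(l)}$, install
\[
e(t)=\operatorname{round}\Big(\frac1a\sum_{j\in O_{l-1}}(\mb W_i^{(l)})_{rj}\,\xi_{l-1,j}(t)\Big)+\mb 1[i=0]\,d_{l,r}.
\]
There are at most $3Lmk$ Gaussian values to be rounded, each with standard deviation at most $2^{b-1}m\sqrt{2n/q}$. Except with probability $6Lmke^{-\lambda}=1/k$, all lie within $\sqrt{2\lambda}$ standard deviations, and then $|e|\le BR/2$ by \eqref{eq:R}. In the exceptional case the attack does nothing. We analyze the network as if installation always succeeded, which changes $\pi_\theta(G)$ by at most $2/k$.

\emph{Step 3: removing the rounding.}
Fix $G$ and a good $\psi$. Let $\mb X^{(l)}$ consist of the ordinary channels of the attacked network. Put $\Xi^{(l)}_{vj}=\xi_{l,j}(t_l(v))$ and $\mb Z^{(l)}=\mb X^{(l)}+\Xi^{(l)}$. Let $\mb w_{i,r}$ be row $r$ of $\mb W_i^{(l)}$, restricted to $O_{l-1}$, and let $(\mb S_0,\mb S_1,\mb S_2)=(\mb I,\mb A,\mb J)$. Then channel $r$ equals
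\begin{equation}\label{eq:chain}
\mb X^{(l)}_r=\sigma_l\Big(\sum_i\mb S_i\mb Z^{(l-1)}\mb w_{i,r}+a\,d_{l,r}\mb 1+\mb e_r\Big),\qquad\|\mb e_r\|_\infty\le na,
\end{equation}
where the rounding error $\mb e_r$ is determined by $\xi_{l-1}$. The \emph{ideal process} is defined by the same recursion with $\mb e_r=0$. In it, $\mb Z^{(l)}$ is a Markov chain. In both processes, by induction and goodness, the features of $v$ in layer $l$ depend on $v$ only through $t_l(v)$. We therefore regard a channel as a vector with one coordinate for each value of $t_l$ that occurs in $G$. It has norm at most $a\sqrt n=\tau\sqrt{p/2}$, and its noise is $\mathcal N(0,\tau^2\mb I)$.

For $z\in\R$ and $|e|\le na$, the intervals between $z+ad$ and $z+ad+e$, $d\in[Y]$, split into $n$ families of non-overlapping intervals. The bound on the total variation thus gives
\[
\E_d\,|\sigma_l(z+ad+e)-\sigma_l(z+ad)|\le3na/Y .
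\]
Condition the actual process on $\xi_0,\dots,\xi_{l-1}$ and $d_1,\dots,d_{l-1}$. The columns of $\mb Z^{(l)}$ are then independent. So are the columns produced by one ideal step from the same $\mb Z^{(l-1)}$. By Lemma~\ref{lem:round}, the divergence between these two product laws is
\[
O\big(m\,(n^2a/(Y\tau))^2\big)=O(n^3q^2/m^2).
\]
By Pinsker's inequality, their total variation distance is $O(n^{3/2}q/m)$, for every value of the conditioning. Averaging and applying a common Markov kernel do not increase this distance. By induction, the actual and ideal laws of $\mb Z^{(L)}$ are therefore at distance $O(Ln^{3/2}q/m)=O(\gamma/C_0)$.

Let $S(\mb X)$ be the sum over ordinary channels of their averages over the nodes. Averaged over $U$, the prediction is $\varphi(S(\mb X^{(L)}))$, where $\varphi(x)=2\Pr[x+aU>am/2]-1$. We have $|\varphi(x)-\varphi(x')|\le2(|x-x'|/a+1)/(kR)$ and $\E|S(\Xi^{(L)})|\le\tau\sqrt m\le aR$. Replacing $\mb X^{(L)}$ by $\mb Z^{(L)}$ therefore changes the expected prediction by at most $4/k$. For large $C_0$, the errors in Steps 1 to 3 add up to at most $\gamma/2$.

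\emph{Step 4: the sketch.}
Let $J_l$ contain each element of $O_l$ independently with probability $p$, for $0\le l\le L$. The seed is $\omega=(\psi,d,J_0,\dots,J_L)$. For $l<L$, form $\mb U_l$ by stacking the rows $J_{l+1}$ of the matrices of layer $l+1$, restricted to the columns $O_l$. Let $\mb U_L$ be a single row of ones. The sketch lists, for each $l<L$, the columns $J_l$ of $\mb U_l$ and the integer matrix $\mb U_l\mb U_l^\top$. It does not depend on $G$, and its expected length is $O(Lq^2(b+\log m))$.

Set $\Phi=0$ if $\psi$ is not good for $G$. Otherwise fix $\psi$ and $d$, and consider the ideal process. Call a function \emph{known} if it is determined by $G$, the seed and the sketch. For $l=L,\dots,0$ we define variables $F_l=\varphi_l(\mb Z^{(l)}\mb U_l^\top)$, where $\varphi_l$ is known, bounded and does not depend on $J_0,\dots,J_l$. We start with $F_L=\varphi(S(\mb Z^{(L)}))$.

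Given $F_l$, condition on $J_{l+1},\dots,J_L$ and $\mb X^{(l)}$. Apply Lemma~\ref{lem:sample} to the columns of $\mb X^{(l)}$, with $J=J_l$. The resulting variable satisfies $\E\widehat F_l=\E F_l$ and $\E\widehat F_l^2\le\E F_l^2$. It is a linear combination of the values
\[
f(S)=\E_{\Xi}\,\varphi_l\big(\mb X^{(l)}_S(\mb U_l)_S^\top+\Xi^{(l)}\mb U_l^\top\big),\qquad S\subseteq J_l,
\]
where the subscript $S$ selects columns. The rows of $\Xi^{(l)}\mb U_l^\top$ for different hash values are independent centered Gaussians with covariance $\tau^2\mb U_l\mb U_l^\top$. Hence $\widehat F_l$ is a known bounded function of $\mb X^{(l)}_{J_l}$. For $l\ge1$, the ideal version of \eqref{eq:chain} expresses $\mb X^{(l)}_{J_l}$ as a known function of $\mb Z^{(l-1)}\mb U_{l-1}^\top$. So $F_{l-1}:=\widehat F_l$ has the required form. Finally, $\mb X^{(0)}$ is determined by $G$, and we set $\Phi=\widehat F_0$. Then $\E\Phi=\E F_L$ and $\E\Phi^2\le\E F_L^2\le1$. Averaging over $\psi$ and $d$ proves \eqref{eq:sketch}.

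\emph{Step 5: counting.}
For fixed $\omega$, the vector $\phi=(\Phi_\omega(\mathrm{sk}_\omega(\theta),G_i))_{i\le N}$ takes at most $2^{\ell(\omega)}$ values as $\theta$ varies. For each of them and each $\alpha>0$, we have $\E_{\mb y}\exp(\alpha\langle\mb y,\phi\rangle-\alpha^2\|\phi\|^2/2)\le1$. Summing over the values and using Jensen's inequality,
\[
\E_{\mb y}\max_\phi\big(\langle\mb y,\phi\rangle-\alpha\|\phi\|^2/2\big)\le\ell(\omega)/\alpha .
\]
Since $\E_\omega\|\phi\|^2\le N$ for every $\theta$, it follows that
\[
\E_{\mb y}\max_\theta\langle\mb y,\E_\omega\phi\rangle\le\bar\ell/\alpha+\alpha N/2 .
\]
Optimizing $\alpha$ bounds the left side of \eqref{eq:rad} by $\gamma/2+\sqrt{2\bar\ell/N}\le\gamma$. Changing one label changes the maximum in \eqref{eq:rad} by at most $2/N$. By McDiarmid's inequality, the maximum exceeds $2\gamma$ with probability at most $e^{-\gamma^2N/2}$. The expected accuracy is $\frac12+\frac1{2N}\sum_iy_i\pi_\theta(G_i)$, which gives the last claim. \qed

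\paragraph{Proof of Lemma~\ref{lem:finger}}
Let $\ell=g+\lceil2\log_2(nN)\rceil$. In each round we give distinct $\ell$-bit names to the at most $nN$ colors that occur in $D$, starting from the one-hot labels. The constant bit is the sum of the label indicators.

Read a name as an integer $x<2^\ell$. For uniform $\alpha,\beta\in\mathbb F_{2^{\ell+1}}$, let $h(x)$ be the inner product modulo $2$ of the bit representations of $\alpha^x$ and $\beta$ \citep{alon}. Take two distinct multisets of names. Divide the difference of their multiplicity vectors by the largest possible power of two, and let $X\ne\emptyset$ index the odd entries. If the sums of $h$ over the two multisets agree, then $\langle\sum_{x\in X}\alpha^x,\beta\rangle=0$. The polynomial $\sum_{x\in X}\alpha^x$ has fewer than $2^\ell$ roots, so this has probability at most $3/4$. Thus some fixed $O(\log(nN))$ functions $h$ separate all neighborhood multisets of the round.

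Each $h$ has a Boolean circuit of size $\ell^{O(1)}$, by repeated squaring. Its neighborhood sum is converted to unary by $n$ threshold gates. The old name and these sums identify the new color. A random $\mathbb F_2$-linear map to $\ell$ bits is injective on the at most $nN$ resulting strings with positive probability, and we fix such a map. After $2n$ rounds, the same hashing with global sums separates the $N$ multisets of colors. Boolean gates are threshold gates, and we may choose all integer combinations to be odd. \qed

\paragraph{Proof of Lemma~\ref{lem:table}}
Let $d=128\nu$.

\emph{Expanders.}
There is an absolute $c_0\in(0,1)$ with the following property. For every multiple $k$ of $d$, there are $128$ partitions of $[k]$ into groups of size $d$ such that each $X\subseteq[k]$ with $|X|\le c_0k/d^2$ meets at least $124|X|$ groups in total. To see this, take random partitions and place the elements of a set of size $x$ one at a time. Each placement hits a group already met with conditional probability at most $2xd/k$. The probability that some set of size $x$ has $4x$ such collisions is at most
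\[
(ek/x)^x\,2^{128x}\,(2xd/k)^{4x}\le4^{-x}
\]
for small $c_0$. These bounds sum to less than $1$.

\emph{Encoding.}
A block of level $0$ is one bit. The \emph{message} of a block of level $i$ consists of two blocks of level $i-1$, padded with zeros to the next multiple $k_i$ of $d$. The block consists of its message and one parity check bit for each group of the $128$ partitions of $[k_i]$. Its length satisfies $n_i\le(1+1/\nu)(2n_{i-1}+d)$. Hence $2^i\le k_i\le n_i\le e\,2^i(d+1)$ for $1\le i\le\nu$.

Encode each row of $\mb T$ as a block of level $\nu$. Write the resulting $K\times n_\nu$ matrix as $\mb Y_1\oplus\mb Y_2$ with $\mb Y_1$ uniformly random. Both summands are uniform. We can therefore fix them so that both sign matrices $\widehat{\mb Y}_i=(-1)^{\mb Y_i}$ have norm $O(\sqrt{n_\nu})$ \citep[Section~4.4]{vershynin18}.

\emph{Reading a row.}
Call a gate \emph{bad} if it differs from its fault-free value by more than $\vartheta$. The parity of at most $d$ bits is computed by the gates $o_j=\mb 1[\sum_ix_i-j+\frac12>0]$, followed by $\mb 1[\sum_j(-1)^{j+1}o_j-\frac12>0]$. If no input is bad and no gate is unsound, the output is not bad, because $\vartheta d\le1/4$.

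First compute the parities $x_j=\langle\alpha,j\rangle\bmod2$ for all $j\in\{0,1\}^\nu$ from the control bits. At most $2f$ of them are bad. Let $\mb F$ be the $K\times K$ Walsh-Hadamard matrix. The matrix $\widehat{\mb Y}_i^\top\mb F/K$ has norm $O(\sqrt\nu)$ and maps $\mb 1-2\mb x$ to row $\alpha$ of $\widehat{\mb Y}_i$. In particular, it maps $\mb 1$ to a sign vector. One layer with biases $\pm1$ and margin $1$ therefore computes row $\alpha$ of $\mb Y_1$ and of $\mb Y_2$. The squared error of its input is at most $\vartheta^2K+8f$, so $O(\nu(f+\vartheta K))$ of its outputs are bad. Taking parities in pairs gives the encoding of row $\alpha$ of $\mb T$ with $O(\nu(f+\vartheta K))$ bad bits.

\emph{Selecting an entry.}
For $i=\nu,\dots,1$, the circuit holds $2^{\nu-i}$ copies of the level-$i$ block that contains entry $\alpha'$. In each copy it estimates every message bit $128$ times, once for each of its groups, as the parity of the check bit and the other members. It compares the sum of the estimates with $64.5$. It then selects the half indicated by the next bit of $\alpha'$ and writes this half twice. This takes $O(1)$ layers of width $O(Kd^2)$, with coefficients, fan-in and fan-out $d^{O(1)}$. Each unsound gate affects at most two outputs of the stage.

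Suppose a copy has $e\le e_i:=c_02^i/(2d^2)$ bad bits. Call a message position \emph{endangered} if at least $32$ of its estimates read a bad bit. Any other position is recovered correctly unless one of its gates is unsound, since at least $97$ estimates are not bad and the rest lie in $[-1,1]$.

We claim that at most $e/3$ positions are endangered. This is clear for $e=0$. If it fails for $e\ge1$, take a set $E'$ of $\lfloor e/3\rfloor+1\le e$ endangered positions. Let $E$ be the set of bad message bits, and let $X=E\cup E'$. Then $|X|\le c_0k_i/d^2$. By expansion, at most $8|X|$ incidences of $X$ are with groups that contain another element of $X$. Every other endangering incidence of $E'$ uses its own bad check bit. Hence
\[
32|E'|\le8(|E|+|E'|)+(e-|E|)\le8e+8|E'| ,
\]
which contradicts $|E'|>e/3$.

Let $\Psi_i$ be the sum of $\min(e,e_i)$ over the copies at level $i$. Apart from unsound gates, a copy with $e\le e_i$ passes at most $2e/3$ bad bits to its two successors. The successors of any other copy contribute at most $2e_{i-1}=e_i$. Thus $\Psi_{i-1}\le\Psi_i+O(f)$. Since $e_0<1$, the number of bad outputs at level $0$ is $\Psi_0/e_0\le(f+\vartheta K)\nu^{O(1)}$. \qed

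\paragraph{Proof of Lemma~\ref{lem:route}}
Draw the triples independently as follows. Let $\mb s$ be a uniform sign vector conditioned on $\|\mb M\mb s\|_\infty\le\Gamma$. Given $\mb s$, let $\mb s'$ have independent signs with mean $\mb M\mb s/\Gamma$. Let $\tau$ be uniform in $[-T,T]$, and put $o(\mb z)=\mb 1[\langle\mb s,\mb z\rangle+\tau>0]$.

If $|\langle\mb s,\mb z\rangle|\le T$, then
\[
\E[o(\mb z)\mb s'\mid\mb s]=\frac{\mb M\mb s}{\Gamma}\Big(\frac12+\frac{\langle\mb s,\mb z\rangle}{2T}\Big).
\]
For an unconditioned sign vector, the right side has mean $\mb M\mb z/(2\Gamma T)$ and norm at most $w$. By Hoeffding's inequality, one of the two conditions on $\mb s$ fails with probability at most $4w(\zeta/(w\Omega))^{50}$. Hence $\|2\Gamma T\,\E[o(\mb z)\mb s']-\mb M\mb z\|\le\zeta/4$.

For a unit vector $\mb v$, both $\langle\mb v,\mb s'-\mb M\mb s/\Gamma\rangle$ and $\langle\mb v,\mb M\mb s/\Gamma\rangle$ have subgaussian norm $O(1)$. The same then holds for $\langle\mb v,\mb s'\rangle$ and $o(\mb z)\langle\mb v,\mb s'\rangle$, and $\E\mb s'=0$ by symmetry. Take a grid in $[-1,1]^w$ of spacing at most $\eta/w$, with $\exp(O(w\lambda^2\log C))$ points. We use the subgaussian Hoeffding inequality and union bounds over this grid and over nets of the unit spheres \citep[Sections~2.6 and~4.4]{vershynin18}. With positive probability, the following hold for all grid points $\mb z'$:
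\begin{enumerate}
\item $\|\frac1{m'}\sum_ro_r(\mb z')\mb s'_r-\E[o(\mb z')\mb s']\|\le\eta$.
\item At most $3\eta m'$ indices have $|\langle\mb s_r,\mb z'\rangle+\tau_r|\le2\eta T$. (Each index has probability at most $2\eta$.)
\item The matrix with columns $\mb s'_r$ has norm $O(\sqrt{m'})$.
\end{enumerate}
Given $\mb z$ and $\mb o$, let $\mb z'$ be a nearest grid point. Then $|\langle\mb s_r,\mb z-\mb z'\rangle|\le\eta T$, so $\mb o$ and $(o_r(\mb z'))_r$ differ in at most $4\eta m'$ places. The total error is at most
\[
2\Gamma T\big(\eta+O(\sqrt\eta)\big)+\zeta/4+\Omega\eta\le\zeta\sqrt w . \tag*{\qed}
\]

\paragraph{Proof of Theorem~\ref{thm:defense}}
Exponents written as $O(1)$ do not depend on the constant $C$ of the theorem, which is chosen last. Note that $\log_2N\le\Lambda$.

\emph{The circuits.}
Let $K=2^\nu\in[10\sqrt N,20\sqrt N)$. A random $\mathbb F_2$-linear map from fingerprints to addresses in $[K]^2$ gives a fixed graph an address shared with no other graph, with probability at least $0.99$. By a Chernoff bound, there are $\rho=O(\log N)$ such maps under which every graph has a private address for at least $0.9\rho$ of the maps. For each map, form a table that stores $\mb 1[y_i=1]$ at the address of $G_i$ whenever that address is private.

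Extend the control circuit of Lemma~\ref{lem:finger} to compute all addresses and copy them forward. Let $w_c\ge g$ bound its width and coefficients, with $w_c=\Lambda^{O(1)}$. Run the $\rho$ circuits of Lemma~\ref{lem:table} in parallel. This gives an $\Omega$-bounded data circuit of width $w=K\nu^{O(1)}$, with $\Omega=\nu^{O(1)}$. Choose $\vartheta=\nu^{-O(1)}\le1/20$ so small that $\vartheta w$ unsound gates per layer leave at most $K/20$ bad outputs in each table. The average of all $\rho K$ outputs is then at least $3/4$ if $y_i=1$, and at most $1/4$ otherwise. Insert copying layers before the lookup so that the network below has depth exactly $L$.

We measure weights in units of $B$ and features in units of $a$. A neuron then outputs $1$ if its pre-activation is at least $2\kappa\sqrt m$, and $0$ if it is at most $-2\kappa\sqrt m$. An attack modifies at most $t=3\eps Lbm^2$ weights. Each modified weight changes the pre-activation of its neuron by at most $3n$, whatever the incoming features. All weights not specified below are zero.

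\emph{Control channels.}
Give each control bit $R_c=\lfloor m/(2w_c)\rfloor$ channels, and put $u=\lfloor R_c/w_c\rfloor\ge m/\Lambda^{O(1)}$. Realize a coefficient $c$ by $|c|u$ weights equal to the sign of $c$. Fault-free pre-activations then have absolute value at least $u$. Call a control neuron \emph{heavy} if more than $u/(12n)$ of its weights are modified. The number of heavy neurons is
\[
h\le12nt/u\le\eps m\Lambda^{O(1)}.
\]
By induction on the layers, all other control neurons are correct at every node of every graph in $D$. Indeed, their modified weights contribute an error of at most $u/4$, their heavy inputs contribute at most $6nh\le u/4$, and $u/2\ge2\kappa\sqrt m$. This paragraph needs only $\eps\le\Lambda^{-C}$ and $m\ge\Lambda^C$.

\emph{Data channels.}
Apply Lemma~\ref{lem:route} to each data layer, with $\zeta=\vartheta/12$ and $m'=\lfloor R_c/\Omega\rfloor$. Its hypothesis on $m'$ holds because $m\ge\Lambda^C\sqrt N$. Give each data gate $R=\lfloor R_c/(\lambda w)\rfloor$ channels, and let its value $z_i$ be their average at the node under consideration. A data layer is realized by two GNN layers that use only $\mb W_0$.
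\begin{itemize}
\item In the first, neuron $r\in[m']$ has weight $s_{rj}$ on every channel of gate $j$, and bias $R\tau_r$.
\item In the second, each neuron of gate $i$ has weight $s'_{ri}$ on neuron $r$, and it adds $\frac{m'}{2\Gamma T}\beta_i$.
\end{itemize}
Biases are coefficients of the constant control bit. Every coefficient of a control bit has absolute value at most $R_c$. We round it to an integer and realize it by that many weights $\pm1$. Both layers fit beside the control channels, since $m',wR\le m/2$. In the last GNN layer, every neuron sums the $\rho KR$ output channels and has bias $-\rho KR/2$.

Put
\[
\Delta=\min\Big\{R\eta T,\ \frac{m'}{16\Gamma T},\ \frac{\rho KR}4\Big\}\ge\frac{m}{N^{1/4}\Lambda^{O(1)}} .
\]
Heavy control neurons and rounding change each of these pre-activations by at most $2h+w_c$. The hypotheses on $\eps$ and $m$ give $2h+w_c+2\kappa\sqrt m\le\Delta/2$. Call a neuron \emph{broken} if more than $\Delta/(6n)$ of its weights are modified. An unbroken neuron outputs the intended bit whenever its intended pre-activation, evaluated on the actual data channels, has absolute value at least $\Delta$. The number of broken neurons is at most
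\[
6nt/\Delta\le\eps N^{1/4}m\,\Lambda^{O(1)}\le\min\{\eta m',\ \vartheta^2wR/2,\ m/5\},
\]
since each term of the minimum is at least $m/\Lambda^{O(1)}$.

The outputs of the first layer of each pair therefore satisfy the hypothesis of Lemma~\ref{lem:route}. The intended pre-activations of the second are $\frac{m'}{2\Gamma T}((\mb M\mb z)_i+\beta_i+e_i)$ with $\|\mb e\|\le\zeta\sqrt w$. At most $64\zeta^2w\le\vartheta w/2$ gates have $|e_i|>1/8$. A broken neuron changes the value of its gate by at most $2/R$. To account for this factor, enlarge $C$ so that there are at most $\vartheta^2wR/4$ broken neurons. Then at most $\vartheta w/2$ gates contain more than $\vartheta R/2$ of them. None of the remaining gates is $\vartheta$-unsound.

By the choice of $\vartheta$, the intended pre-activation in the last layer has sign $y_i$ and absolute value at least $\rho KR/4\ge\Delta$. At every node, at least $4m/5$ channels thus output $\mb 1[y_i=1]$, and the others lie in $[-1,1]$. The average is at least $3/5$ if $y_i=1$, and at most $1/5$ otherwise. \qed

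\paragraph{Proof of Corollary~\ref{cor:threshold}}
For large $N$, the first case follows from Theorem~\ref{thm:defense}. For the second, apply Theorem~\ref{thm:attack} with $\gamma=N^{-\delta/C}$. Then $(\Lambda/\gamma)^C\eps^{-4}=N^{1-3\delta+o(1)}\le N$ and $\gamma^2N\to\infty$. \qed

\paragraph{Proof of Corollary~\ref{cor:general}}
The expected accuracy on an example $(G,y)$ is $(1+y\pi_\theta(G))/2\in[0,1]$. By \eqref{eq:rad}, this class of functions has Rademacher complexity at most $\gamma/2$ on every sample. Symmetrization bounds the expected maximal excess of the sample mean over the true mean by $\gamma$. One example changes this excess by at most $1/N$, so McDiarmid's inequality gives the claim. \qed

\paragraph{Proof of Corollary~\ref{cor:separate}}
Realize the circuit of Lemma~\ref{lem:finger} by control channels as in the proof of Theorem~\ref{thm:defense}, and copy the fingerprint to layer $L$. Two graphs of $D$ differ in some fingerprint bit. Since $h<R_c$, this bit has a channel that is not heavy. The channel equals $a$ at all nodes of one graph and $0$ at all nodes of the other, so the pooled vectors differ. \qed

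\end{document}
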